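# Iterative Selection with Approximate Q-Values Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

A Q-learning agent that must choose $K$ of $N$ items can do so in $K$ phases, one item at a time. We ask whether parallel hardware can shorten this process. With exact Q-values, $O(\sqrt K)$ rounds of polynomially many forward passes suffice. We prove that approximation error destroys this speed-up when the item set is large. If rewards lie in $[0,1]$ and every Q-value is correct to within $2^{-b}/K$, then in the worst case every randomized algorithm needs $\Omega(K/b^2)$ rounds to earn any reward, although the sequential rule earns at least $1-2^{1-b}$. In particular, polynomially many items and inverse-polynomial error already force $\Omega(K/\log^2K)$ rounds. Conversely, $O(K\log b/b+\sqrt K)$ rounds suffice. Finally, we show that the obstacle disappears if the network can also be told which choices have been rejected. Then $2\lceil\sqrt K\rceil$ rounds suffice, with at most twice the loss bound of the sequential rule.

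## 1 Introduction

Suppose that you run the front page of a news service. For each visitor (*state*), you choose $K$ of $N$ articles (*items*) and give each one of $C$ display formats (*commands*). The value of the page (*reward*) depends on the whole combination. There are too many pages to score, so you train a network that scores the next article given those already placed, and you call it $K$ times. The visitor waits for all $K$ calls. Your hardware could make thousands of calls at once. Can it deliver an equally good page sooner?

Song et al. [2019] formalized such problems as *Select-MDPs* (S-MDPs), and the one-at-a-time process as the *Iterative Select-MDP* (IS-MDP). They note that the cost of their method grows linearly with $K$ and suggest parallelization as the remedy. The training updates of their $K$ networks can indeed run side by side. Choosing an action is harder to parallelize, because each phase waits for the previous one.

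Their design gives reason for hope. Its Q-networks accept any *set* of selected items, so they can be evaluated far from the greedy path. With exact Q-values, the parallel search method of Karp, Upfal and Wigderson [1988] uses this freedom to obtain a square-root speed-up. Learned Q-values, however, are not exact. We determine how much accuracy a speed-up requires, up to a polynomial in the number of bits. The results rest on two ideas.

**D1. Small errors can hide a long chain of dependencies.** We construct rewards from a hierarchy of secret random filters. Each round reveals only one new filter per level, even to an algorithm that explores very poor selections. This gives a nearly linear lower bound, which is our main result.

**D2. Parallel search needs discarded choices to stay discarded.** Under approximation error, a choice that is poor now may be needed later. This can be prevented by spending precision, or by making the discarded choices an input of the network.

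The table summarizes the outcome for Q-values with error $\varepsilon$. In the two middle rows, the speed-up $\rho$ lies between a large constant and a small multiple of $\sqrt K$.

| Setting | Rounds | Worst-case loss |
|---|---|---|
| Sequential greedy rule | $K$ | $\le 2K\varepsilon$ |
| Any algorithm, $NC$ large (Theorem 1) | $K/\rho$ | $\ge 2^{\Omega(\sqrt\rho)}K\varepsilon$ |
| Shrinking tolerances (Theorem 2) | $K/\rho$ | $\le 2^{O(\rho\log\rho)}K\varepsilon$ |
| Rejections as an input (Theorem 3) | $2\lceil\sqrt K\rceil$ | $\le 4K\varepsilon$ |

### 1.1 Related Work

**Sequential Action Decomposition.** Metz et al. [2017] maximize a Q-function one coordinate at a time, in a fixed order. Song et al. [2019] let the agent choose the order and make the network invariant to the order of earlier choices. Their analysis concerns the expressive power of the networks. Ours concerns the depth of the computation that extracts an action from them.

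**Parallel Search.** The closest work is that of Karp, Upfal and Wigderson [1988]. Given an exact independence oracle on $n$ elements, they find a maximal independent set in $O(\sqrt n)$ randomized rounds, and they prove a randomized lower bound of $\tilde\Omega(n^{1/3})$. Our algorithms use their method of accepting a random prefix and discarding the elements that it blocks. A related draft-and-verify pattern appears in speculative decoding [Leviathan et al., 2023]. Our additions are the two ways of controlling approximation error. No lower bound for exact Q-values can exceed $O(\sqrt K)$ in our model, and Theorem 1 passes this barrier.

**Parallel Sampling.** Anari, Gao and Rubinstein [2024] sample $n$ variables from an any-order marginal oracle in $\tilde O(n^{2/3})$ rounds. They also observe that a fixed order permits essentially no speed-up. Anari et al. [2025] improve the bound to $\tilde O(\sqrt n)$. Both algorithms tolerate sufficiently small oracle error. Their oracles sum over completions, whereas an optimal Q-function maximizes over them. For a different oracle, approximate diffusion scores, Kou and Wang [2026] prove a linear round lower bound using anisotropic boxes.

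**Lower Bound Techniques.** Revealing a random instance one layer per round is a standard technique [Nemirovski, 1994; Balkanski and Singer, 2018]. So is hiding an optimal solution below the approximation error [Du et al., 2020]. To our knowledge, the tiling construction and the trade-off that it proves are new.

## 2 Preliminary

### 2.1 Iterative Select-MDP (IS-MDP)

Fix one state of an S-MDP, with $2\le K\le N$. A *pair* consists of an item and a command. Let $E$ be the set of pairs and $M=|E|=NC$.

A *selection* is a set of at most $K$ pairs with distinct items. It is *complete* if it has $K$ pairs. A pair $e$ is *legal* for $x$ if $x+e:=x\cup\{e\}$ is a selection larger than $x$.

Let $f(S)$ be the optimal action value of a complete selection $S$, and define
$$V(x)=\max\{f(S): S\supseteq x,\ S\text{ complete}\}.$$
With no discounting between phases, the optimal Q-function of the IS-MDP is $Q^\star(x,e)=V(x+e)$. The function $V$ is nonincreasing under inclusion, and $V(x)=\max_eV(x+e)$ for incomplete $x$.

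Every function $f$ arises in this way. Take a one-step S-MDP whose items carry distinct information, and let the reward be $f$ of the selected (information, command) pairs. This S-MDP has the permutation symmetry assumed by Song et al.

### 2.2 Parallel Decoders

A Q-network is *$\varepsilon$-accurate* if
$$|Q(x,e)-V(x+e)|\le\varepsilon\quad\text{for every selection }x\text{ and every legal }e.$$
A *pass* submits any incomplete selection $x$ and receives $Q(x,e)$ for all legal $e$.

An *$(R,P)$-decoder* is a randomized algorithm that works in $R\ge1$ rounds and then outputs a complete selection $S$. In each round it makes at most $P$ passes, which may depend on the answers from earlier rounds. It knows $N,K,C,\varepsilon$, has unlimited computing power, and need not commit to any pair before the end. Its *loss* is $V(\emptyset)-f(S)$.

The greedy rule is a $(K,1)$-decoder. Each of its choices lowers $V$ by at most $2\varepsilon$, so its loss is at most $2K\varepsilon$.

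## 3 Methods

We first describe one parallel step and then build two decoders from it.

### 3.1 Draft and Prune

The decoder holds an incomplete selection $x$ and a nonempty *pool* $U\subseteq E$. Given a tolerance $\delta\ge0$ and an incomplete selection $y$, let
$$G(y)=\Big\{e\in U\text{ legal for }y:\ Q(y,e)\ge\max_{e'}Q(y,e')-\delta-2\varepsilon\Big\},$$
where the maximum runs over all legal pairs. This maximum is within $\varepsilon$ of $V(y)$. Hence, for legal $e\in U$,
$$V(y)-V(y+e)\le\delta\ \Longrightarrow\ e\in G(y)\ \Longrightarrow\ V(y)-V(y+e)\le\delta+4\varepsilon.\tag{1}$$

Fix a length $\ell\ge1$ and a ratio $\beta\in(0,1)$. A *draft* is a sequence $e_1,\dots,e_\ell$ drawn independently and uniformly from $U$. Its prefixes are $y_t=x+e_1+\dots+e_t$ for $0\le t\le\ell$. The prefix $y_t$ is *valid* if $e_i\in G(y_{i-1})$ for all $i\le t$. A valid prefix is *stopping* in either of two cases:

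- **Advance:** $t=\ell$, or $y_t$ is complete.
- **Prune:** the first case does not apply, and $|G(y_t)|\le\beta|U|$.

A *step* draws $D$ independent drafts and checks all their prefixes in one round, using at most $D\ell$ passes. It then replaces $x$ by any stopping prefix $y$. In the prune case it also replaces $U$ by $G(y)$. If there is no stopping prefix, the step *fails* and changes nothing.

**Proposition 1.** *A draft has a stopping prefix with probability at least $\beta^\ell$.*

*Proof.* A valid prefix that is not stopping has a valid successor with conditional probability greater than $\beta$. A valid prefix of length $\ell$ is stopping. By backward induction, a valid prefix of length $t$ leads to a stopping prefix with probability at least $\beta^{\ell-t}$. Take $t=0$. ∎

### 3.2 Two Decoders

When $\varepsilon=\delta=0$, the value $V(x)$ never falls, so a pruned pair is never needed again. When $\varepsilon>0$, the value drifts downward, and the best remaining completion may use pairs that were already pruned. The two decoders handle this in different ways.

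**Shrinking Tolerances.** Set $\beta=M^{-1/\ell}$ and $D=M^2$. Start from $x=\emptyset$ and run *epochs* until $x$ is complete. An epoch resets $U$ to $E$ and makes up to $2\ell$ steps. Its $i$th step uses the tolerance
$$\delta_i=4\varepsilon\big((\ell+1)^{2\ell-i}-1\big).\tag{2}$$
Each tolerance covers all the drift that can occur later in the epoch.

**Select-or-Reject Networks.** Define
$$V(x\mid U)=\max\{f(S): x\subseteq S\subseteq x\cup U,\ S\text{ complete}\}.$$
The value is $-\infty$ if there is no such $S$, which can be checked without a pass. An *$\varepsilon$-accurate select-or-reject network* takes any $(x,U)$ and returns $V(x+e\mid U)$ to within $\varepsilon$ for all legal $e\in U$.

For $C=1$ this is a small architectural change. Song et al. already allow an extra input set of unselectable items, and rejected items can be placed there.

The decoder starts from $x=\emptyset$ and $U=E$. It repeats the step with $\delta=0$ and never resets the pool. It computes $G(y)$ from the network's output at $(y,U)$.

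## 4 Parallel Selection: Lower Bound and Achievable Speed-ups

We state three theorems. Their proofs are in the appendices.

**Inherent Sequentiality.** For rewards in $[0,1]$, the guarantee of the greedy rule requires an error of order $1/K$. We let $b$ count the bits of accuracy beyond this level.

**Theorem 1 (Inherent Sequentiality).** *For every integer $a\ge1$ there is a constant $c$ with the following property. Let $b\ge1$ be an integer, let $\varepsilon=2^{-b}/K$, and suppose that $M\ge K^32^{cb}$. There is a distribution over functions $f$ with values in $[0,1]$ and $\max f=1$, each equipped with an $\varepsilon$-accurate Q-network, such that every $(R,M^a)$-decoder with*
$$R\le\frac{K}{c\,b^2}$$
*outputs a selection with $f(S)=0$ with probability at least $1-1/M$.*

On every one of these instances, the greedy rule earns at least $1-2^{1-b}$. Two cases show the strength of the bound.

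- For constant $b$, keeping the loss within any constant multiple of $K\varepsilon$ requires $\Omega(K)$ rounds.
- For $b=\lceil99\log_2K\rceil$, every Q-value is correct to within $K^{-100}$, and $M$ can be polynomial in $K$. Earning any reward still requires $\Omega(K/\log^2K)$ rounds.

The theorem covers pure item selection ($C=1$) as well as centralized control of $K$ agents ($N=K$).

**Speed-up from Precision.** Extra bits do buy a speed-up, at a slow rate.

**Theorem 2 (Shrinking Tolerances).** *For every integer $1\le\ell\le\sqrt K$ there is a $(4K/\ell,M^3)$-decoder that, given any $\varepsilon$-accurate Q-network, has loss at most*
$$4K\varepsilon(\ell+1)^{2\ell-1}$$
*with probability at least $1-4Ke^{-M}$.*

Taking $\varepsilon=0$ gives the $O(\sqrt K)$ bound for exact Q-values.

**Corollary 1.** *Fix $a\ge3$. Let $b\ge2$, and let $\varepsilon$ and $M$ be as in Theorem 1. Let $R^\star$ be the least $R$ for which some $(R,M^a)$-decoder has loss at most $1/2$ with probability at least $2/3$, for every $f$ with values in $[0,1]$ and every $\varepsilon$-accurate Q-network. Then*
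$$\Omega\!\left(\frac K{b^2}\right)\le R^\star\le O\!\left(\frac{K\log b}{b}+\sqrt K\right).$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, use the greedy rule if $b<4$. Otherwise apply Theorem 2 with the largest $\ell\le\sqrt K$ such that $4(\ell+1)^{2\ell-1}\le2^{b-1}$. ∎

Thus a speed-up of $K^{\Omega(1)}$ is achievable for all item sets exactly when $b\ge K^{\Omega(1)}$.

**Speed-up from Rejection.** With a select-or-reject network, the square-root speed-up costs only one extra bit.

**Theorem 3 (Select or Reject).** *Given an $\varepsilon$-accurate select-or-reject network, a selection with loss at most $4K\varepsilon$ can be found in either of the following ways:*

*(i) in $2\lceil\sqrt K\rceil$ rounds of at most $M^3$ passes, with probability at least $1-4Ke^{-M}$;*

*(ii) in $O(\sqrt{K\log M}+\log M)$ expected rounds, with $O(K+\log M)$ expected passes in total.*

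When $\log M=O(K)$, part (ii) uses the same number of passes as the greedy rule, up to a constant factor. The hypothesis is stronger than that of Theorem 2, since the network must be accurate for every pool.

When $N=K$ and $C=2$, rejecting one command of an agent amounts to selecting the other. An ordinary Q-network then simulates a select-or-reject pass with at most $M$ parallel passes, so $O(\sqrt K)$ rounds suffice. Some assumption on the size of $M$ in Theorem 1 is therefore necessary.

## 5 Conclusion

For large item sets, the $K$ phases of iterative selection cannot be compressed much by parallel evaluation unless the Q-values are extraordinarily accurate. Giving the network its rejected choices as an input restores a square-root speed-up at ordinary accuracy.

The lower bound treats the network as a black box and chooses its error in the worst case. It does not cover independent random errors or algorithms that inspect the weights. We also leave open whether the best speed-up is closer to $b$ or to $b^2$, and what happens for small $M$, starting with $N=K$ and $C=3$.

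## Appendix A: The Hard Instance

### A.1 Parameters, Slots and Filters

Choose an integer $\mu=\mu(a)$ so large that, for every $b\ge1$, the numbers
$$m=\mu b,\qquad L=6(m+1)(a+6)$$
satisfy
$$2^m>2^{b+1}L.\tag{3}$$
Set
$$\Gamma=2^bK=1/\varepsilon,\qquad T=2^m\Gamma,\qquad p=M^{-1/(6(m+1))}.$$
If $c$ is large enough in terms of $a$, the hypotheses of Theorem 1 give
$$4KT\le M^{2/3},\qquad 8m(R+1)L\le K,\qquad M^{m+2}e^{-M^{1/6}}\le M^{-2}.\tag{4}$$
The first inequality holds because $4KT=K^22^{(\mu+1)b+2}$. The second holds because $8m(R+1)L\le192\mu^2(a+6)b^2R$. The third holds because $m\le\log_2M$ and $M\ge2^c$.

**Slots.** Divide the items into $K$ groups, each with at least $\lfloor N/K\rfloor$ items. Each group has at least $M/(2K)\ge2TM^{1/3}$ pairs. Give every pair a *slot* in $\{0,\dots,T-1\}$ so that each group has at least $M^{1/3}$ pairs in each slot. This assignment is fixed and public. For a set $J$ of integers, let $x_J$ be the set of pairs in $x$ whose slots lie in $J$.

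**Filters.** Draw independent random subsets of $E$: a set $H$, and a *filter* $F_{h,s}$ for each $1\le h\le m$ and $s\ge1$. Each of these sets contains each pair independently with probability $p$. We call $s$ the *index* of the filter.

### A.2 Tilings

A *cell of height $h$*, for $0\le h\le m$, is an integer interval $[4^ht,4^h(t+1))$ with $t$ a nonnegative integer. Any two cells are nested or disjoint.

A *tiling* $\sigma$ of *length* $\tau\ge0$ is a partition of $[0,\tau)$ into cells, called its *tiles*. A tile of height $h$ costs $2^h$, and $\operatorname{cost}(\sigma)$ is the total cost of the tiles.

A cell is *split* in $\sigma$ if it strictly contains a tile. Every tile that meets a split cell lies strictly inside it. For each height, number the split cells $1,2,\dots$ from left to right. All of them, except possibly the last, lie inside $[0,\tau)$.

A tiling of cost at most $\Gamma$ has length at most $T$. It has at most $\Gamma$ tiles, and hence at most $\Gamma$ split cells of each height.

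The tiling $\sigma$ *covers* a selection $x$ if:

- **(C1)** every pair in $x$ has its slot in $[0,\tau)$;
- **(C2)** $x_J\subseteq F_{h,s}$ whenever $J$ is the $s$th split cell of height $h$;
- **(C3)** $|x_J|\le L$ for every tile $J$.

It *freely covers* $x$ if its last tile $J_0$ has height $0$ and the same conditions hold, except that (C3) for $J_0$ is replaced by $x_{J_0}\subseteq H$. Both properties pass from a selection to its subsets.

### A.3 The Reward and the Q-network

With $\min\emptyset=\infty$, define
$$\kappa(x)=\min\{\operatorname{cost}(\sigma):\sigma\text{ covers }x\},$$
$$\lambda(x)=\min\{\operatorname{cost}(\sigma)-1:\sigma\text{ freely covers }x\}.$$
Let $\varphi(z)=\max\{0,1-z/\Gamma\}$, with $\varphi(\infty)=0$. The reward is
$$f(S)=\varphi(\lambda(S)).$$

Call $x$ *lucky* if some cell $J$ of height $0$ has $|x_J|>L$ and $x_J\subseteq H$. The Q-network is $Q(x,e)=\widehat V(x+e)$, where
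$$\widehat V(x)=\begin{cases}\varphi(\lambda(x))&\text{if }x\text{ is lucky},\\ \varphi(\kappa(x))&\text{otherwise}.\end{cases}$$

## Appendix B: Proofs of the Theorems

### B.1 Inherent Sequentiality: Theorem 1

**Sketch of Proof.** Every tile of a cover holds at most $L$ pairs, so a good selection must use many small tiles and split many cells. The pairs in each split cell must pass the next filter of that height.

A decoder that does not know a filter cannot make more than $L$ pairs pass it. A cell with so few pairs is cheaper to cover by a single tile. The cheapest tiling therefore uses at most one unknown filter of each height, and the network reveals nothing about later ones. Skipping ahead with large tiles does not help, because it does not advance the numbering of the split cells below them.

The set $H$ supplies completions that cost nothing extra, which makes $\varphi\circ\lambda$ a true value function. The approximation error conceals $H$.

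Let $\mathcal E$ be the following event. For every group, every slot $t<T$, and all $s_1,\dots,s_m\in\{1,\dots,\Gamma\}$, the group has a pair with slot $t$ in
$$H\cap F_{1,s_1}\cap\dots\cap F_{m,s_m}.$$

**Lemma 1 (True Values).** *We have $\Pr(\mathcal E)\ge1-M^{-2}$. On $\mathcal E$, every selection satisfies $V(x)=\varphi(\lambda(x))$, and $\max f=1$.*

*Proof.* A given pair lies in a given intersection with probability $p^{m+1}=M^{-1/6}$. Each requirement in $\mathcal E$ concerns at least $M^{1/3}$ pairs, so it fails with probability at most $e^{-M^{1/6}}$. There are $KT\Gamma^m\le M^{m+2}$ requirements, and (4) gives the probability bound.

Since $\lambda$ is nondecreasing under inclusion, $V(x)\le\varphi(\lambda(x))$. If the right side is zero, equality holds because $f\ge0$.

Otherwise, let $\sigma$ attain $\lambda(x)$. Its cost is at most $\Gamma$, so its last tile is $\{t\}$ for some $t<T$. This tile lies in exactly one split cell of each height $h=1,\dots,m$. Let $s_h\le\Gamma$ be the number of that cell.

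At least $K-|x|$ groups contain no item of $x$. From each of $K-|x|$ such groups, add to $x$ a pair with slot $t$ in $H\cap\bigcap_hF_{h,s_h}$. The result is a complete selection $S$ that $\sigma$ freely covers. Hence $V(x)\ge f(S)\ge\varphi(\lambda(x))$.

Finally, the single tile $\{0\}$ freely covers $\emptyset$. Thus $\lambda(\emptyset)=0$ and $\max f=V(\emptyset)=1$. ∎

**Lemma 2 (Accuracy).** *Every selection has $\lambda(x)\le\kappa(x)$. If $x$ is not lucky, then $\kappa(x)\le\lambda(x)+1$. Consequently, $Q$ is $\varepsilon$-accurate on $\mathcal E$.*

*Proof.* Let $\sigma$ cover $x$ and have length $\tau$. Append the tile $\{\tau\}$, at cost $1$. Any cell containing both $\tau-1$ and $\tau$ was already split. The newly split cells are therefore disjoint from $[0,\tau)$. They hold no pair of $x$ and do not change the numbers of earlier split cells. The new tiling freely covers $x$, so $\lambda(x)\le\kappa(x)$.

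If $x$ is not lucky, the last tile of any free cover holds at most $L$ pairs. That tiling is then also a cover, so $\kappa(x)\le\lambda(x)+1$.

The function $\varphi$ is $\varepsilon$-Lipschitz, so the last claim follows from Lemma 1. ∎

For $j\ge0$, call $x$ *$j$-ordinary* if it is not lucky and there is no cell $J$ of any height $h\ge1$ such that
$$|x_J|>L\quad\text{and}\quad x_J\subseteq F_{h,s}\ \text{ for some }j<s\le\Gamma.$$
Let $\kappa_j(x)$ be the least cost of a cover of $x$ with at most $j$ split cells of each height. The function $\kappa_j$ depends only on the filters of index at most $j$.

**Lemma 3 (Merging).** *If $x$ is $j$-ordinary and $\kappa(x)\le\Gamma$, then every cheapest cover of $x$ has at most $j+1$ split cells of each height. Consequently, $\widehat V(x)=\varphi(\kappa_{j+1}(x))$ for every $j$-ordinary $x$.*

*Proof.* Suppose that a cheapest cover $\sigma$ has split cells $J_1,\dots,J_n$ of height $h$, with $n\ge j+2$. We have $n\le\Gamma$. For $j<s\le n$, condition (C2) gives $x_{J_s}\subseteq F_{h,s}$, and so $|x_{J_s}|\le L$.

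Form $\sigma'$ by removing all tiles inside $J_{j+1},\dots,J_n$ and making these cells tiles. This is a tiling, possibly longer than $\sigma$. It satisfies (C1) and (C3).

We check (C2). A cell of height greater than $h$ contains a removed tile exactly when it contains one of the new tiles. The split cells of these heights are therefore unchanged.

Every split cell of $\sigma$ with height at most $h$ lies in one of $J_1,\dots,J_n$. Those in $J_1,\dots,J_j$ remain split, the others cease to be split, and no new ones appear. The remaining cells lie to the left of those that ceased to be split, so they keep their numbers. Thus $\sigma'$ covers $x$.

We now compare costs. A tile of height $g<h$ costs $2^{-g}\ge2^{1-h}$ per unit length. Each of $J_{j+1},\dots,J_{n-1}$ was completely filled by such tiles, at a cost of at least $4^h2^{1-h}=2^{h+1}$. It now costs $2^h$. There is at least one such cell, so together they save at least $2^h$.

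The cell $J_n$ contained at least one tile, so replacing its tiles adds at most $2^h-1$. Hence $\sigma'$ is strictly cheaper than $\sigma$, a contradiction.

For the last claim, $x$ is not lucky, so $\widehat V(x)=\varphi(\kappa(x))$. If $\kappa(x)\le\Gamma$, we have shown that $\kappa(x)=\kappa_{j+1}(x)$. Otherwise both costs exceed $\Gamma$, and $\varphi$ vanishes at both. ∎

*Proof of Theorem 1.* Draw the instance of Appendix A. If $\mathcal E$ fails, replace it by $f\equiv1$ and $Q\equiv1$. By Lemmas 1 and 2, every resulting instance has the required range, maximum and accuracy.

Fix the random bits of the decoder. Regard a pass at $x$ as at most $M$ queries to $\widehat V$, one for each selection $x+e$. Regard the output as a single query in round $R+1$.

Consider the *ideal run*, in which a query $y$ in round $j$ receives the answer $\varphi(\kappa_j(y))$. By induction, the queries in round $j$ of this run depend only on filters of index at most $j-1$. They are therefore independent of $H$ and of all filters of index at least $j$.

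A selection has pairs in at most $K$ cells of each height. A fixed set of more than $L$ pairs lies in $H$, or in a given filter, with probability at most $p^L=M^{-(a+6)}$. A query in round $j$ thus fails to be $(j-1)$-ordinary with probability at most
$$(K+mK\Gamma)\,p^L\le M^2\cdot M^{-(a+6)}.$$
There are at most $(R+1)M^{a+1}\le M^{a+2}$ queries. With probability at least $1-2M^{-2}\ge1-1/M$, the event $\mathcal E$ holds and, for every $j\le R+1$, all queries in round $j$ of the ideal run are $(j-1)$-ordinary. Assume this from now on.

By Lemma 3, every ideal answer equals the actual answer. The actual run therefore coincides with the ideal run, and its output $S$ is $R$-ordinary.

Suppose that $f(S)>0$. Then $\lambda(S)\le\Gamma-1$, and Lemma 2 gives $\kappa(S)\le\Gamma$. By Lemma 3, a cheapest cover of $S$ has at most $R+1$ split cells of each height.

Every tile of height less than $m$ is one of the four children of a split cell. There are thus at most $4m(R+1)$ such tiles. By (4), they hold at most $4m(R+1)L\le K/2$ pairs.

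The remaining pairs need at least $K/(2L)$ tiles of height $m$. By (3),
$$\kappa(S)\ge\frac{2^mK}{2L}>2^bK=\Gamma,$$
a contradiction. Hence $f(S)=0$. Averaging over the decoder's random bits completes the proof. ∎

### B.2 Proof of Theorem 2

**Sketch of Proof.** The tolerances keep every best completion of the current selection inside the pool. The pool can then shrink at most $\ell$ times per epoch, so at least half of the steps advance.

*Proof.* Use the decoder with shrinking tolerances. If a step fails, stop and output any complete selection. A step uses at most $M^2\ell\le M^3$ passes. By Proposition 1, it fails with probability at most $(1-1/M)^{M^2}\le e^{-M}$.

Consider an epoch without failures, and let $x_i$ be the selection after its $i$th step. Suppose that $x_n$ is incomplete. Let $S$ be a best completion of $x_n$, and take $e\in S\setminus x_n$.

For every $i\le n$, the pair $e$ is legal for $x_i$, and $V(x_i+e)\ge f(S)=V(x_n)$. Each step adds at most $\ell$ pairs, so (1) and (2) give
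$$V(x_i)-V(x_i+e)\le V(x_i)-V(x_n)\le\ell\sum_{i'=i+1}^{2\ell}(\delta_{i'}+4\varepsilon)=\delta_i.$$
By (1), the pair $e$ survives every prune among the first $n$ steps. The pool is therefore nonempty whenever the selection is incomplete.

The pool starts with $M$ pairs, and each prune multiplies its size by at most $M^{-1/\ell}$. An epoch thus has at most $\ell$ prunes. If it does not complete the selection, it has at least $\ell$ advances and adds at least $\ell^2$ pairs. The number of rounds is at most
$$2\ell\lceil K/\ell^2\rceil\le4K/\ell.$$
The probability of any failure is consequently at most $4Ke^{-M}$.

Each added pair lowers $V$ by at most $\delta_1+4\varepsilon=4\varepsilon(\ell+1)^{2\ell-1}$. Summing over the $K$ pairs gives the loss bound. ∎

### B.3 Proof of Theorem 3

*Proof.* For a fixed pool $U$ and an incomplete $y$ with $V(y\mid U)$ finite, we have
$$V(y\mid U)=\max_{e\in U\text{ legal}}V(y+e\mid U).$$
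Hence (1) holds with $V(\cdot\mid U)$ in place of $V$ and with $\delta=0$. In particular, each added pair lowers $V(x\mid U)$ by at most $4\varepsilon$.

Pruning does not lower this value. If $S$ attains $V(y\mid U)$, then every $e\in S\setminus y$ has $V(y+e\mid U)=V(y\mid U)$ and so belongs to $G(y)$. Therefore $V(y\mid G(y))=V(y\mid U)$.

It follows that
$$V(x\mid U)\ge V(\emptyset)-4|x|\varepsilon$$
throughout the run. The final loss is at most $4K\varepsilon$, and the pool is nonempty while $x$ is incomplete. There are at most $\lceil K/\ell\rceil$ advances and at most $\ln M/\ln(1/\beta)$ prunes.

For (i), take $\ell=\lceil\sqrt K\rceil$, $\beta=M^{-1/\ell}$ and $D=M^2$. At most $2\lceil\sqrt K\rceil$ successful steps are needed. Each step uses at most $M^3$ passes and fails with probability at most $e^{-M}$.

For (ii), take $\ell=\lceil\sqrt{K/\ln M}\rceil$, $\beta=e^{-1/\ell}$ and $D=1$, and repeat failed steps. By Proposition 1, each step succeeds with probability at least $1/e$. The expected number of rounds is at most
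$$e\big(\lceil K/\ell\rceil+\ell\ln M\big)=O\big(\sqrt{K\log M}+\log M\big).$$
Each round uses at most $\ell$ passes, so the expected total is $O(K+\ell+\ell^2\ln M)=O(K+\log M)$. ∎
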